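# Minimax Regret of Primary User Emulation Attacks against the Optimal Strategy on Markov Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A primary user emulation attacker (PEA) attacks one of $K$ channels in each slot and observes $\lambda$ other channels free of charge. Sheng and Wang bound its regret against the best constant channel by $O(\sqrt{(K/\lambda)T\log K})$. We ask whether the order $\sqrt T$ can hold against the optimal attacking strategy on the independent two-state Markov channels used in their experiments. We consider one attacker and channel correlations bounded away from $\pm1$. For $1\le\lambda\le K-2$ the answer is negative. Once $T$ exceeds a fixed polynomial in $K$, every strategy has worst-case regret $\tilde\Omega(((K-1-\lambda)/\lambda)^{1/3}T^{2/3})$, and an optimistic strategy based on exact planning attains $\tilde O((K/\lambda)^{1/3}T^{2/3})$. For $K\ge3$ and $\lambda\le K/2$, these bounds match in $K$, $\lambda$ and $T$ up to logarithmic factors. Regret $\tilde O(\sqrt T)$ remains attainable if $\lambda=K-1$, or if the benchmark must observe channels uniformly at random.**

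***Index Terms*—Cognitive radio, Markov channels, minimax regret, PU emulation attack, restless bandits.**

## I. Introduction

In a cognitive radio network, a secondary user (SU) transmits only after sensing that the primary user (PU) is absent. A PEA exploits this rule by forging the PU signal. Since the attack silences the channel, the PEA cannot tell whether any SU wanted it, and has to learn by listening elsewhere. Limits on this learning process are also limits on the damage the PEA can do.

In [1], Dabaghchian et al. show that one observation per slot gives regret $\tilde\Theta(\sqrt T)$ against the best constant channel, whereas an attacker that must choose between attacking and observing has regret $\tilde\Theta(T^{2/3})$. In [2], Sheng and Wang combine Thompson sampling with $\lambda$ uniformly random observations and give the bound $\sqrt{2(K-1)T\log K/\lambda}$.

However, the objective stated in [2, Eq. (4)] is the optimal *strategy*, which chooses both the attacked and the observed channels. The stationary channels in [2, Eq. (20)] are Markov chains. On such channels the optimal strategy follows the channel states, and it can beat every constant channel by an amount linear in $T$. The natural improvement of [2] is therefore a $\sqrt T$ bound against that strategy.

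Earlier work makes this plausible. In [3], regret $\tilde O(\sqrt T)$ against the optimal policy is obtained for restless Markov bandits, where the played arm is observed. In [4], square-root regret is obtained for a class of partially observed processes whose reward comes from a queried component. In [5], observation is decoupled from play, but the benchmark does not track Markov states. In [6], a single Markov channel is learned under an explicit sensing cost. In [7], an explicit price $c$ per observation leads to regret of order $(cK)^{1/3}T^{2/3}$, up to logarithms. To our knowledge, no lower bound above $\sqrt T$ was known for a PEA with free observations on stationary Markov channels.

We show that channel memory creates a price. An observation spent on learning a transition matrix is withheld from tracking another channel's state, and in the worst case this costs about $1/\lambda$. For one attacker and correlations bounded away from $\pm1$, our contributions are as follows.

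- For every $1\le\lambda\le K-2$, we construct networks that force regret $\tilde\Omega(((K-1-\lambda)/\lambda)^{1/3}T^{2/3})$ when $T$ is at least a large constant times $K^4$.
- We give a strategy with regret $\tilde O((K/\lambda)^{1/3}T^{2/3})$ for $T\ge K^9$. It matches the lower bound for $K\ge3$ and $\lambda\le K/2$.
- We prove regret $\tilde O(K^{3/2}\sqrt{T/\lambda})$, for $T\ge K^2$, against the best strategy that observes uniformly at random. For $\lambda=K-1$ this benchmark is the optimal strategy.

Section II gives the model, Section III the strategies, and Section IV the bounds. Section V concludes, and the appendices prove the lemmas.

## II. System Model and Problem Formulation

### A. System model

We use the model of [2] with one PEA, channels $\mathcal K=\{1,\dots,K\}$ and $1\le\lambda\le K-1$. The rewards $r_t(k)\in\{0,1\}$ form independent stationary Markov chains with unknown transition matrices $\mathbf P_k=(p_{xy}(k))$. Write $\theta=(\mathbf P_1,\dots,\mathbf P_K)$. Let $\pi_k$ be the stationary law of channel $k$, and let $a_k=p_{11}(k)-p_{01}(k)$ be its correlation. For a known $\tau\ge2$, put

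$$a=1-1/\tau,\qquad \Theta=\{\theta:\ |a_k|\le a\text{ for all }k\}.$$

In slot $t$, the PEA uses past observations and private randomness to choose a channel $I_t$ and a set $\mathcal J_t\subseteq\mathcal K\setminus\{I_t\}$ of size $\lambda$. It earns $r_t(I_t)$ without seeing it, and observes $r_t(k)$ for $k\in\mathcal J_t$. The number of channels that are neither attacked nor observed is

$$d=K-1-\lambda .$$

This describes a network in which the SUs sense every channel, so that reward 1 means idle. Suppose instead that $N$ SUs sense a fresh uniformly random set of $N$ channels in each slot, and that the PEA can tell a busy channel from a vacant one, as in [2]. Then all expected rewards and regrets are multiplied by $N/K$.

### B. Problem formulation

Let $A_T=\sum_{t=1}^Tr_t(I_t)$, with $T$ known. The regret of a strategy $\varphi$ and the minimax regret are

$$R_T(\varphi,\theta)=\max_{\varphi'}\mathbb E_\theta^{\varphi'}A_T-\mathbb E_\theta^\varphi A_T,\qquad R_T^*=\inf_\varphi\sup_{\theta\in\Theta}R_T(\varphi,\theta).$$

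The maximizing strategy knows $\theta$ but has the same observation constraint. A strategy is *uniform* if, given the past and $I_t$, it draws $\mathcal J_t$ uniformly. PROLA [1] and discounted Thompson sampling [2] are uniform. We write $R_T^{\rm u}$ for the regret when the maximum is restricted to uniform strategies.

Given the history before slot $t$, the current channel states are independent. Their means form the *belief* $b_t$, with $b_1(k)=\pi_k(1)$. After observing $\mathcal J$, a belief $b$ becomes

$$b^+(k)=\begin{cases}p_{01}(k)+a_kr(k),&k\in\mathcal J,\\ p_{01}(k)+a_kb(k),&k\notin\mathcal J,\end{cases}$$

where the $r(k)$ are independent Bernoulli variables with means $b(k)$. The optimal value with $n$ slots left satisfies $V_0=0$ and

$$\begin{aligned}W_n(b,\mathcal J)&=\mathbb E\,V_n(b^+),\\ Q_{n+1}(b,I,\mathcal J)&=b(I)+W_n(b,\mathcal J),\\ V_{n+1}(b)&=\max_{I\notin\mathcal J,\ |\mathcal J|=\lambda}Q_{n+1}(b,I,\mathcal J).\end{aligned}\tag{1}$$

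We use $W_n$ for sets $\mathcal J$ of any size. The gain $g(\theta)=\lim_nV_n(b)/n$ exists and does not depend on $b$ (Fact 2 in Appendix A). Telescoping (1) gives

$$R_T(\varphi,\theta)=\sum_{t=1}^T\mathbb E\Delta_t,\qquad \Delta_t=V_{T-t+1}(b_t)-Q_{T-t+1}(b_t,I_t,\mathcal J_t)\ge0.\tag{2}$$

Throughout, $L=\ln T$ and $h=\lceil2\tau L\rceil$, so that $a^h\le T^{-2}$. The letter $C$ denotes absolute constants.

## III. Online Attacking Strategy

Both strategies below use optimism with doubling epochs [8], and group observations as in [3]. They solve (1) exactly, and we make no claim of computational efficiency.

Channel $k$ has *type* $(k,x,s)$ if it was last observed $s<h$ slots ago in state $x$. Otherwise it has type $(k,\infty)$. There are at most $2Kh$ types. Put $f_\theta(k,x,s)=\mathbf P_k^s(x,1)$ and $f_\theta(k,\infty)=\pi_k(1)$. The belief of a channel of type $z$ is within $T^{-2}$ of $f_\theta(z)$.

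Let $\nu_t(z)$ count the observations made before slot $t$ on a channel of type $z$, and let $\hat f_t(z)$ be their mean. The confidence set is

$$\Theta_t=\Big\{\theta'\in\Theta:\ |f_{\theta'}(z)-\hat f_t(z)|\le2\sqrt{L/\nu_t(z)}\ \text{ whenever }\nu_t(z)>0\Big\}.$$

An epoch starting in slot $t_0$ selects $\tilde\theta\in\Theta_{t_0}$ of largest gain, or any $\tilde\theta\in\Theta$ if that set is empty. The next epoch starts at the first $t$ with $\nu_t(z)\ge\max\{1,2\nu_{t_0}(z)\}$ for some $z$. Tildes mark beliefs and values computed under the current $\tilde\theta$.

### A. PEA attacking with chosen observations

Let $B=\lceil(\lambda T/K)^{2/3}\rceil$. Call a type $(k,x,1)$ *deficient* in slot $t$ if $\nu_t(k,x,1)<B$.

**Algorithm 1** Optimistic attacking with replaced observations

1. Cover $\mathcal K$ by $\lceil K/\lambda\rceil$ sets of size $\lambda$. Observe each set for $2B+1$ consecutive slots while attacking any other channel. This takes $T_0\le6KB/\lambda$ slots.
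2. From slot $T_0+1$, run the epochs above. In slot $t$:
   - Choose $(I_t,\mathcal J_t^\circ)$ maximizing $\tilde Q_{T-t+1}(\tilde b_t,\cdot,\cdot)$.
   - If some channel $k\ne I_t$ has a deficient type and no channel in $\mathcal J_t^\circ$ has one, form $\mathcal J_t$ by replacing a uniformly random member of $\mathcal J_t^\circ$ with $k$. Otherwise set $\mathcal J_t=\mathcal J_t^\circ$.
   - Attack $I_t$ and observe $\mathcal J_t$.

After step 1, each channel has at most one deficient type. Hence step 2 observes a deficient type in at most $KB$ slots.

### B. PEA attacking with uniform observations

**Algorithm 2** runs the epochs from slot 1, so $T_0=0$, and draws $\mathcal J_t$ uniformly. It computes gains and optimal attacks from (1) with two changes. The maximum over $\mathcal J$ becomes an average, and the reward $b(I)$ becomes

$$b(I)-\sum_kb(k)=-\sum_{k\ne I}b(k).\tag{3}$$

This shift leaves $R_T^{\rm u}$ unchanged, because $\mathbb E\sum_kb_t(k)=\sum_k\pi_k(1)$ under every strategy.

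## IV. Performance Analysis

For $k\notin\mathcal J$, define the value of also observing $k$ by

$$G_n(b,\mathcal J,k)=W_n(b,\mathcal J\cup\{k\})-W_n(b,\mathcal J).$$

**Lemma 1.** *For all $\theta\in\Theta$, $n$, $b$ and $\mathcal J$,*

$$0\le G_n(b,\mathcal J,k)\le\frac{2b(k)|a_k|}{1-|a_k|}\quad(k\notin\mathcal J),\tag{4}$$

$$\sum_{j\in\mathcal J}G_n(b,\mathcal J\setminus\{j\},j)\le h+|\mathcal J|\tau a^h.\tag{5}$$

The proof is in Appendix B. By (5), dropping a random one of $\lambda$ observations costs $\tilde O(1/\lambda)$. We now construct networks in which every exploratory observation costs nearly this much.

### A. Lower bound

Let $d\ge1$ and $T\ge10^{14}K^4$. Set

$$m=\min\{\lambda,\lceil L\rceil\},\qquad \sigma=\frac1{100m},\qquad p=\frac1{1000\lambda},\qquad \alpha=\frac p{100},$$

$$v=\frac{\sigma\alpha}{10}=\frac{10^{-8}}{\lambda m},\qquad \mu=\frac\sigma2(1+\alpha),\qquad \varepsilon=\Big(\frac{\sigma vd}T\Big)^{1/3}.$$

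Then $p\le\sigma/10$, $\sigma\le0.01$ and $\varepsilon\le v$. The channels are listed in Table I.

TABLE I. CHANNELS OF THE HARD NETWORKS

| Channels | Number | $p_{01}$ | $p_{11}$ |
|---|---|---|---|
| Strong, set $\mathcal S$ | $\lambda$ | $p$ | $p+\sigma$ |
| Weak, channel $w$ | $1$ | $\sigma/2$ | $\sigma/2+\alpha$ |
| Memoryless, set $\mathcal U$ | $d$ | $\mu_k$ | $\mu_k$ |

In network $\theta^0$, every $\mu_k$ equals $\mu-\varepsilon$. For $k\in\mathcal U$, network $\theta^k$ differs only in that $\mu_k=\mu+\varepsilon$. All these networks lie in $\Theta$.

The weak channel has two roles. It makes use of the observation that is freed when a strong channel is attacked. Also, two slots after it is seen in state 0, its belief is exactly $\mu$ unless it was observed in between. The correct attack then depends on the unknown means.

The belief of a strong channel is *high*, equal to $p+\sigma\in[\sigma,1.1\sigma]$, if the channel was just seen in state 1. Otherwise it is *low* and lies in $[p,0.12\sigma]$. All other beliefs lie in $[0.5\sigma,0.51\sigma]$. Call a belief *calm* if $\sum_{k\in\mathcal S}b(k)\le1/2$. Call slot $t$ *regular* if both of the following hold.

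- (R1) If some belief is high, $I_t$ has a high belief. Otherwise $I_t\notin\mathcal S$.
- (R2) If $I_t\notin\mathcal S$, then $\mathcal J_t=\mathcal S$. Otherwise $\mathcal J_t=(\mathcal S\setminus\{I_t\})\cup\{w\}$.

**Lemma 2.** *In each of these networks and under every strategy, $b_t$ is calm with probability at least $1-T^{-3}$. When $b_t$ is calm:*

1. *if $t<T$, then $\Delta_t\ge v|\mathcal J_t\cap\mathcal U|$;*
2. *if $t<T$ and slot $t$ is not regular, then $\Delta_t\ge v$;*
3. *if no belief is high, then $\Delta_t\ge\max_kb_t(k)-b_t(I_t)$.*

The proof is in Appendix C. The lemma leaves the PEA almost no moments at which exploration is cheap. We can therefore finish with a change of measure of the kind used for paid observations [7].

**Theorem 1.** *Let $1\le\lambda\le K-2$, $T\ge10^{14}K^4$ and $m=\min\{\lambda,\lceil\ln T\rceil\}$. Then*

$$R_T^*\ge10^{-12}\Big(\frac{K-1-\lambda}{\lambda m^2}\Big)^{1/3}T^{2/3}.$$

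*Moreover, every uniform strategy has $\sup_\theta R_T(\varphi,\theta)\ge10^{-9}T/(\lambda m)$.*

*Proof:* Fix a strategy, and let $R$ be its largest regret over the $d+1$ networks. For $5\le t\le T$, let $E_t$ be the event that:

- all strong channels are in state 0 in slots $t-4$, $t-2$ and $t-1$;
- exactly one strong channel is in state 1 in slot $t-3$;
- the weak channel is in state 0 in slot $t-2$.

In every network,

$$\mathbb P(E_t)\ge0.998\cdot\lambda p(1-\lambda p)\cdot(1-\lambda p-\sigma)\cdot(1-\lambda p)\cdot0.99\ge9\cdot10^{-4}.$$

Suppose $E_t$ occurs and slots $t-3,t-2,t-1$ are regular. In slot $t-3$ no belief is high, so the PEA observes $\mathcal S$ and sees a 1. In slot $t-2$ it attacks that channel and sees $w$ in state 0. In slot $t-1$ it observes $\mathcal S$ again. Thus $b_t(w)=\mu$, and no belief is high in slot $t$.

Call the attack in slot $t$ *wrong* if $I_t\in\mathcal U$ under $\theta^0$, or if $I_t\ne k$ under $\theta^k$. Suppose $E_t$ occurs, the attack is wrong, and $b_{t-3},\dots,b_t$ are calm. Parts 2 and 3 of Lemma 2 then give

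$$\Delta_{t-3}+\dots+\Delta_t\ge\min\{v,\varepsilon\}=\varepsilon.$$

Let $X_k=\sum_{t=5}^T\mathbf 1[E_t,\ I_t=k]$. Summing over $t$ and using (2),

$$\sum_{k\in\mathcal U}\mathbb E_0X_k\le\frac{4R}\varepsilon+1,\qquad \mathbb E_kX_k\ge9\cdot10^{-4}(T-4)-\frac{4R}\varepsilon-1.\tag{6}$$

Let $O_k$ count the observations of $k$ before slot $T$. Part 1 of Lemma 2 gives $\sum_{k\in\mathcal U}\mathbb E_0O_k\le R/v+d$.

Consider the joint law of the complete paths of $\mathcal S\cup\{w\}$, all actions, and all observations before slot $T$. These data determine $X_k$. By the chain rule, the relative entropy of this law under $\theta^0$ with respect to $\theta^k$ is

$$\mathbb E_0O_k\cdot\mathrm{kl}(\mu-\varepsilon,\mu+\varepsilon)\le\mathbb E_0O_k\cdot9\varepsilon^2/\sigma,$$

where we used $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. Apply Pinsker's inequality to $X_k\in[0,T]$, average over $k\in\mathcal U$, and use Jensen's inequality and (6):

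$$9\cdot10^{-4}(T-4)\le\frac{8R}\varepsilon+2+T\sqrt{\frac{9\varepsilon^2}{2\sigma}\Big(\frac R{vd}+1\Big)}.$$

Suppose $R\le10^{-8}\varepsilon T$. Then $\varepsilon^2R/(\sigma vd)\le10^{-8}$, and also $\varepsilon^2/\sigma\le10^{-14}$. The right side is then at most $2+3\cdot10^{-4}T$, a contradiction. Hence $R>10^{-8}\varepsilon T$, and $\sigma v=10^{-10}/(\lambda m^2)$ gives the first claim.

A uniform strategy satisfies (R2) with conditional probability $1/\binom{K-1}{\lambda}\le1/2$. By Lemma 2, its regret is at least $v(T-1)(1-T^{-3})/2\ge vT/4$. ∎

### B. Upper bounds

We may assume $\tau\le T$ and $T_0<T$, since otherwise the theorems below follow from $R_T\le T$. Sums over $t$ now run from $T_0+1$ to $T$. Put

$$\delta_t(k)=|\tilde b_t(k)-b_t(k)|,\qquad D=\mathbb E\sum_t\sum_{k\in\mathcal J_t}\delta_t(k).$$

Let $u(b,I)$ be the reward used in planning, which is $b(I)$ for Algorithm 1 and (3) for Algorithm 2. The cost of a replacement is $\ell_t=\tilde W_{T-t}(\tilde b_t,\mathcal J_t^\circ)-\tilde W_{T-t}(\tilde b_t,\mathcal J_t)$, with $\ell_t=0$ for Algorithm 2.

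**Lemma 3.** *Let $T\ge K^2$. For both algorithms, $D\le CL\sqrt{\tau K\lambda T}$. The regret ($R_T$ for Algorithm 1, $R_T^{\rm u}$ for Algorithm 2) is at most*

$$T_0+C\tau^2L^2K^2+\tau D+\mathbb E\sum_t\ell_t+\mathbb E\sum_t|u(\tilde b_t,I_t)-u(b_t,I_t)|.$$

The proof is in Appendix D. The last term is the delicate one. If a channel is attacked whenever it has just been seen in a rare state, the transition out of that state is never observed. The next lemma uses the fact that the PEA cannot attack two such channels at once.

**Lemma 4.** *Let $T\ge K^2$ and $\eta=32L\sqrt{h/B}$. Algorithm 1 satisfies*

$$\mathbb E\sum_t\delta_t(I_t)\le C\tau^3\big(K+\eta(T+\lambda^2KB)\big).$$

The proof is in Appendix E.

**Theorem 2.** *For $T\ge K^9$ and every $\theta\in\Theta$, Algorithm 1 has*

$$R_T\le C\tau^4(\ln T)^2\,(K/\lambda)^{1/3}T^{2/3}.$$

*Proof:* There are at most $KB$ replacements. By (4) and (5), each has conditional expected cost at most $(h+1)/\lambda$. Since $T\ge K^9$, we have $\lambda^2KB\le2T$, $K^2\le T^{2/3}$ and $\sqrt{K\lambda T}\le T^{2/3}$. Lemmas 3 and 4 give

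$$R_T\le C\Big(\frac{hKB}\lambda+\tau^3LT\sqrt{h/B}+\tau^2L^2T^{2/3}\Big).$$

Substituting $B$ and $h$ proves the claim. ∎

**Theorem 3.** *For $T\ge K^2$ and every $\theta\in\Theta$, Algorithm 2 has*

$$R_T^{\rm u}\le C\tau^2(\ln T)^2K^{3/2}\sqrt{T/\lambda}.$$

*For $\lambda=K-1$, the same bound holds for $R_T$.*

*Proof:* By (3) and the uniformity of $\mathcal J_t$, the last term in Lemma 3 is at most $\mathbb E\sum_t\sum_{k\ne I_t}\delta_t(k)=(K-1)D/\lambda$. Insert the bound on $D$, and note that $K^2\le K^{3/2}\sqrt{T/\lambda}$. When $\lambda=K-1$, every strategy is uniform. ∎

A lower bound of order $\sqrt T$ holds even with full information, by the standard two-point argument for memoryless channels [9]. We obtain the following classification.

**Corollary 1.** *Fix $\tau\ge2$. For fixed $K$ and $\lambda$, as $T\to\infty$,*

$$R_T^*=\begin{cases}\tilde\Theta(T^{2/3}),&1\le\lambda\le K-2,\\ \tilde\Theta(T^{1/2}),&\lambda=K-1.\end{cases}$$

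*Uniformly over $K\ge3$, $\lambda\le K/2$ and $T\ge10^{14}K^9$, we have $R_T^*=\tilde\Theta((K/\lambda)^{1/3}T^{2/3})$. The tilde hides only powers of $\ln T$.*

The second statement uses $d\ge K/4$ in that range.

## V. Conclusions and Future Work

On Markov channels with correlations bounded away from $\pm1$, the order $\sqrt T$ in [2] can be extended from the best constant channel to the best strategy with uniformly random observations. It extends to the optimal strategy exactly when every channel is attacked or observed in every slot. One remaining channel raises the exponent to $2/3$. This does not contradict [1] or [2], whose benchmark is a constant channel.

Our constants are not optimized, and the bounds say nothing about the short horizons simulated in [2]. When $1\le d=o(K)$, a factor $(K/d)^{1/3}$ remains between our bounds, in addition to logarithms. Multiple attackers, efficient planning and SUs that react to attacks are left for future work.

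## Appendix A: Facts and Preparatory Lemmas

Both facts also hold, with the same proofs, for the recursion of Algorithm 2. Convexity of such value functions is classical [10].

**Fact 1.** *$V_n$, $Q_n$ and $W_n$ are convex in each coordinate $b(k)$, and $V_n$ is $(1-|a_k|)^{-1}$-Lipschitz in it.*

*Proof:* Assume the claims for $V_n$, and let $c=|a_k|/(1-|a_k|)$. If $k\in\mathcal J$, then $W_n$ is affine in $b(k)$. Its slope is at most $c$ in absolute value, because the two possible next beliefs differ by $|a_k|$. If $k\notin\mathcal J$, then $W_n$ is an average of convex functions of $p_{01}(k)+a_kb(k)$, so it is convex and $c$-Lipschitz. Adding the affine, 1-Lipschitz reward and maximizing completes the induction. ∎

**Fact 2.** *There is a continuous function $g$ on $\Theta$ with $|V_n(b)-ng(\theta)|\le K\tau$ for all $n$ and $b$.*

*Proof:* By (1), $\max_bV_n$ is subadditive in $n$ and $\min_bV_n$ is superadditive. By Fact 1 they differ by at most $K\tau$. Fekete's lemma gives $g$ with $\min_bV_n\le ng\le\max_bV_n$. It is continuous as a uniform limit of continuous functions. ∎

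## Appendix B

*Proof of Lemma 1:* Condition on the outcomes in $\mathcal J$. Observing $k$ replaces its next belief by a random variable with the same mean and with mean absolute deviation $2b(k)(1-b(k))|a_k|$. Fact 1 then gives both inequalities in (4).

For (5), fix an optimal action for each belief and each number of remaining slots. Let $A^j_{n,i}(b)$ be the expected number of attacks on $j$ that this policy makes in its first $\min\{i,n\}$ slots, starting from $b$ with $n$ slots left. We claim that if $b$ and $b'$ differ only in coordinate $j$, then

$$V_n(b)-V_n(b')\le A^j_{n,i}(b)+\tau a^i|b(j)-b'(j)|.\tag{7}$$

For $n=0$ this is trivial, and for $i=0$ it follows from Fact 1. Otherwise, use at $b'$ the action $(I,\mathcal J')$ that is optimal at $b$. The immediate rewards differ by at most $\mathbf 1[I=j]$. Couple the outcomes so that they agree off $j$, and differ at $j$ with probability $|b(j)-b'(j)|$. Whether or not $j\in\mathcal J'$, the next beliefs differ only in coordinate $j$, with expected absolute difference $|a_j||b(j)-b'(j)|$. Applying (7) for $(n-1,i-1)$ proves it for $(n,i)$.

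Now let $b^+$ be the next belief under $\mathcal J$. Removing $j$ from $\mathcal J$ changes only its $j$th coordinate, so

$$G_n(b,\mathcal J\setminus\{j\},j)\le\mathbb EA^j_{n,h}(b^+)+\tau a^h.$$

One channel is attacked per slot, so $\sum_jA^j_{n,h}\le h$. This gives (5). ∎

## Appendix C

*Proof of Lemma 2:* The ranges of beliefs stated in Section IV-A, together with $b(w)\in[\sigma/2,\sigma/2+\alpha]$, hold initially and are preserved under every observation set. All beliefs below lie in these ranges.

*Step 1: calmness.* The belief $b_1$ is calm. For $t\ge2$, let $Y=\sum_{k\in\mathcal S}r_{t-1}(k)$, and let $\bar Y$ be its conditional mean given the history before slot $t$. Then $\sum_{k\in\mathcal S}b_t(k)=\lambda p+\sigma\bar Y$, so calmness fails only if $\bar Y>49m$. This is impossible if $m=\lambda$. Otherwise $m\ge L$. The variable $Y$ is binomial with mean below $0.002$, so $\mathbb Ee^{\bar Y}\le\mathbb Ee^Y\le2$. Markov's inequality bounds the failure probability by $2T^{-49}\le T^{-3}$.

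*Step 2: moving the attack.* By (4), the value of an observation is at most $0.03\sigma$ for a strong channel, at most $1.1\sigma\alpha$ for $w$, and zero for a memoryless channel. Given $(I,\mathcal J)$, move the attack to $k$, and replace $k$ by $I$ in $\mathcal J$ if $k\in\mathcal J$. For $n\ge1$ this shows

$$V_n(b)-Q_n(b,I,\mathcal J)\ge b(k)-b(I)-0.03\sigma.\tag{8}$$

*Step 3: strong observations.* Let $b$ be calm, $n\ge1$ and $k\in\mathcal S\setminus\mathcal J$. Condition on the outcomes in $\mathcal J$. By convexity, every outcome contributes a nonnegative amount to $G_n(b,\mathcal J,k)$. Let $Z$ be the event that no strong channel in $\mathcal J$ is seen in state 1. Calmness gives $\mathbb P(Z)\ge1/2$.

On $Z$, let $b'$ be the next belief when $k$ is unobserved, and let $b^0,b^1$ be the next beliefs when $k$ is seen in state 0 or 1. No entry of $b'$ is high. By (8), an optimal action $(I',\mathcal J')$ at $b'$ therefore has $I'\notin\mathcal S$. By convexity,

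$$(1-b(k))\,Q_n(b^0,I',\mathcal J')+b(k)\,Q_n(b^1,I',\mathcal J')\ge V_n(b').$$

At $b^1$, (8) gives $V_n(b^1)\ge Q_n(b^1,I',\mathcal J')+0.4\sigma$. Since $b(k)\ge p$,

$$G_n(b,\mathcal J,k)\ge0.2p\sigma=20\sigma\alpha.\tag{9}$$

Thus, at a calm belief, exchanging a non-strong observation for a strong one raises $W_n$ by more than $v$ when $n\ge1$. So $\mathcal S$ maximizes $W_n(b,\cdot)$ among sets of size $\lambda$, which is also trivially true for $n=0$. If no belief is high, the largest belief lies outside $\mathcal S$. Hence, for calm $b$ with no high entry,

$$V_{n+1}(b)=\max_kb(k)+W_n(b,\mathcal S),\qquad n\ge0.\tag{10}$$

This proves part 3.

*Step 4: weak observations.* Let $b$ be calm, $n\ge1$ and $w\notin\mathcal J$. On $Z$, the next belief has no high entry. It is also calm, since its strong entries sum to at most $\lambda p+\sigma/2$. So (10) applies to it whether or not $w$ is observed.

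The $W$ term in (10) is convex in the weak coordinate. The other term is the maximum of that coordinate and $\max_k\mu_k=\sigma/2+\xi$, where $\xi\in[0.4\sigma\alpha,0.6\sigma\alpha]$. If $w$ is observed, its next belief is $\sigma/2+X$, where $X=\alpha$ with probability $y=b(w)$ and $X=0$ otherwise. Now

$$\mathbb E\max\{X,\xi\}-\max\{\mathbb EX,\xi\}=\min\{(1-y)\xi,\ y(\alpha-\xi)\}\ge0.39\sigma\alpha.$$

Multiplying by $\mathbb P(Z)\ge1/2$ gives

$$G_n(b,\mathcal J,w)\ge v.\tag{11}$$

*Step 5: parts 1 and 2.* At least $\lambda$ channels of $\mathcal S\cup\{w\}$ are unattacked. The memoryless members of $\mathcal J_t$ can therefore be exchanged, one at a time, for such channels. By (9) and (11), each exchange gains at least $v$. This proves part 1.

If (R1) fails, (8) gives $\Delta_t\ge0.35\sigma\ge v$. If (R2) fails, either an unattacked strong channel is unobserved or a memoryless channel is observed. The exchange in Step 3 handles the first case, and part 1 handles the second. ∎

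## Appendix D

*Proof of Lemma 3:* For a fixed type, the successive observations minus their true beliefs are martingale differences, each with range of length one. By the Azuma–Hoeffding inequality, the sum of the first $\nu$ of them exceeds $\sqrt{3\nu L}$ in absolute value with probability at most $2T^{-6}$. At most $3T^2$ types can occur, $\nu\le T$, and $\sqrt{3L/\nu}+T^{-2}\le2\sqrt{L/\nu}$. So the event $\mathcal G=\{\theta\in\Theta_t\text{ for all }t\}$ has probability at least $1-6T^{-3}$.

If slot $t$ lies in an epoch that started at $t_0$, then $\max\{1,\nu_{t_0}(z)\}\ge(\nu_t(z)+1)/2$. On $\mathcal G$,

$$|f_{\tilde\theta}(z)-f_\theta(z)|\le4\sqrt{\frac L{\max\{1,\nu_{t_0}(z)\}}}\le4\sqrt{\frac{2L}{\nu_t(z)+1}}.\tag{12}$$

For a channel of type $z$, $\delta_t(k)$ exceeds the left side by at most $2T^{-2}$. Sum over at most $\lambda T$ observations and apply the Cauchy–Schwarz inequality over at most $2Kh$ types. This gives $D\le C\sqrt{LKh\lambda T}$, as the complement of $\mathcal G$ contributes $O(1)$.

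Next, put $H_t=\tilde V_{T-t+1}(\tilde b_t)-(T-t+1)g(\tilde\theta)$. Let $H'_{t+1}$ be the corresponding quantity for slot $t+1$, computed with the $\tilde\theta$ of slot $t$. By Fact 1, changing one observed outcome changes $H'_{t+1}$ by at most $\tau$. Replacing the outcome probabilities $\tilde b_t(k)$ by $b_t(k)$ therefore changes its mean by at most $\tau\sum_{k\in\mathcal J_t}\delta_t(k)$. The recursion for $\tilde V$ now gives

$$\mathbb E\big[g(\tilde\theta)-u(\tilde b_t,I_t)\big]\le\mathbb E\Big[H'_{t+1}-H_t+\ell_t+\tau\sum_{k\in\mathcal J_t}\delta_t(k)\Big].\tag{13}$$

The terms $H'_{t+1}-H_t$ telescope within each epoch, to at most $2K\tau$ by Fact 2. There are at most $1+2Kh(1+\log_2T)$ epochs, so their total is at most $C\tau^2L^2K^2$.

By Fact 2, the benchmark earns at most $Tg(\theta)+K\tau$. On $\mathcal G$ we have $g(\theta)\le g(\tilde\theta)$, and its complement contributes $O(1)$. The first $T_0$ slots cost at most $T_0$. Summing (13) and replacing $u(\tilde b_t,I_t)$ by $u(b_t,I_t)$ proves the lemma. ∎

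## Appendix E

*Proof of Lemma 4:*

*Step 1: errors of the rows.* We claim that, with probability at least $1-2KT^{-4}$, all $k$ and $x$ satisfy

$$\max\{1,\nu_{T_0+1}(k,x,1)\}\ge\frac{B\pi_k(x)}{64hL}.\tag{14}$$

This is trivial unless $B\pi_k(x)>64hL$. In that case, consider every $h$th slot among the first $2B$ slots of a run of observations of $k$. Given the earlier ones, each is in state $x$ with probability at least $\pi_k(x)-T^{-2}\ge\pi_k(x)/2$. The count therefore dominates a binomial variable with mean at least $B\pi_k(x)/(2h)\ge32L$. By the Chernoff bound, that variable falls below half its mean with probability at most $T^{-4}$. This proves the claim.

Let $e_k(x)=|\tilde p_{x1}(k)-p_{x1}(k)|$ and $\omega_k(x)=\min\{1,\eta/\sqrt{\pi_k(x)}\}$. When $\mathcal G$ and (14) hold, (12) gives $e_k(x)\le\omega_k(x)$ in every slot after $T_0$. It also gives $e_k(x)\le\eta$ once $(k,x,1)$ is no longer deficient.

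*Step 2: charging errors to observations.* Suppose $k$ was last seen in state $x$ in slot $t-s$. Unrolling the belief update gives

$$\delta_t(k)\le\sum_{j=0}^{s-1}a^{s-1-j}\sum_y\mathbf P_k^j(x,y)\,e_k(y).$$

For a two-state chain,

$$\mathbf P_k^j(x,y)=\pi_k(y)+(\mathbf 1[x=y]-\pi_k(y))a_k^j\le2\pi_k(y)+a^j\mathbf 1[x=y].\tag{15}$$

We have $\sum_y2\pi_k(y)\omega_k(y)\le3\eta$ and $sa^{s-1}\le\tau$. Counts never decrease, so when $\mathcal G$ and (14) hold,

$$\delta_t(k)\le4\tau\eta+sa^{s-1}\omega_k(x)\,\mathbf 1[(k,x,1)\text{ is deficient in slot }t-s+1].$$

Let $x_k$ be the state, if any, for which $(k,x_k,1)$ is deficient in slot $T_0+1$, and write $\omega_k=\omega_k(x_k)$. Let $\mathcal D_t$ be the set of $k\in\mathcal J_t$ for which this type is still deficient in slot $t+1$. This set is determined before the outcomes of slot $t$ are seen. Define

$$\Phi=K+\sum_t\sum_{k\in\mathcal D_t}\omega_k\mathbf 1[r_t(k)=x_k].$$

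The term $K$ covers the last observation of each channel in step 1 of the algorithm. Charge each attack to the latest observation of the attacked channel. Since $\sum_ssa^{s-1}=\tau^2$,

$$\mathbb E\sum_t\delta_t(I_t)\le4\tau\eta T+\tau^2\mathbb E\Phi+C.\tag{16}$$

*Step 3: repeated sightings.* For $k\in\mathcal D_t$, let $\beta_t(k)$ be the probability that $r_t(k)=x_k$, given the history and the current action. By (15),

$$\beta_t(k)\le\min\{\beta_t(k),2\pi_k(x_k)\}+a\,\mathbf 1[k\text{ was last seen in state }x_k].$$

Multiply by $\omega_k$ and sum over $t$ and $k\in\mathcal D_t$. Each first term contributes at most $\eta\sqrt{2\beta_t(k)}$. The second terms contribute at most $a\Phi$ in total, because each earlier sighting is used at most once and is counted in $\Phi$. Rearranging,

$$\mathbb E\Phi\le\tau\Big(K+\sqrt2\,\eta\,\mathbb E\sum_t\sum_{k\in\mathcal D_t}\sqrt{\beta_t(k)}\Big).\tag{17}$$

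*Step 4: simultaneous sightings.* Let $S_t$ be the sum of the $\beta_t(k)$, $k\in\mathcal D_t$, with the largest omitted. Let $\rho_t$ be the conditional probability that at least two channels $k\in\mathcal D_t$ are seen in their states $x_k$.

Sort the $\beta_t(k)$ in decreasing order and assign them alternately to two groups. Each group has sum at least $S_t/2$. Conditional independence gives

$$\rho_t\ge(1-e^{-S_t/2})^2\ge\min\{S_t,1\}^2/7.$$

By the Cauchy–Schwarz inequality and $S_t\le\lambda$,

$$\sum_{k\in\mathcal D_t}\sqrt{\beta_t(k)}\le1+\sqrt{\lambda S_t}\le2+\lambda^2\min\{S_t,1\}^2\le2+7\lambda^2\rho_t.\tag{18}$$

If two such sightings occur in slot $t<T$, then two channels have deficient types in slot $t+1$. At least one of them is unattacked, so Algorithm 1 observes a deficient type in that slot. This happens at most $KB$ times, and hence $\mathbb E\sum_t\rho_t\le KB+1$. Combining this with (16)–(18) proves the lemma. ∎
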